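\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A short convergence proof of splitting-based randomized iterative
methods for the indefinite least squares problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The indefinite least squares (ILS) problem asks for the minimizer of a
difference of two sums of squares. Zhang and Li solve it by a splitting (SP)
iteration whose linear systems are handled by interlaced randomized Kaczmarz
(RK) and randomized Gauss--Seidel (RGS) steps, and they show that this method
converges from every starting point. We give a short proof of their theorem.
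In expectation, the squared error that an RGS step inherits from the RK iterate
equals the squared error that the next RK step removes. The two terms cancel,
so convergence follows from a telescoping sum, without singular values or any
convergence theorem for RK or RGS. The same identities give almost sure
convergence, the error bound of Zhang and Li, and a bound that does not involve
the largest singular value and is optimal within a factor of two. We also prove
their other two convergence theorems and treat inner iterations of finite
length.

\medskip\noindent
\emph{Keywords:} indefinite least squares; splitting; randomized Kaczmarz;
randomized Gauss--Seidel; coordinate descent; energy identity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given $A\in\R^{m\times n}$ with $m\ge n$ and $b\in\R^m$, the indefinite least
squares (ILS) problem of \citet{CGS98} is
\begin{equation}\label{eq:ils}
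\min_{x\in\R^n}\,(b-Ax)^TJ(b-Ax),\qquad
J=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix},\quad p+q=m.
\end{equation}
As usual, we assume that
\begin{equation}\label{eq:spd}
A^TJA\ \text{ is positive definite.}
\end{equation}
Then \eqref{eq:ils} has exactly one minimizer $x^\star$, determined by the
normal equation
\begin{equation}\label{eq:normal}
A^TJAx^\star=A^TJb.
\end{equation}

The problem arises in total least squares \citep{VV91} and in $H^\infty$
smoothing \citep{HSK93}. Small dense instances are solved by QR or hyperbolic
QR factorizations \citep{CGS98,BHP03,Xu04}. For large instances, \citet{LL11}
used preconditioned conjugate gradients, \citet{LL14} a block SOR method, and
\citet{Song20} the USSOR method. Then \citet{ZL22} introduced a splitting (SP)
method with no parameters, together with two randomized versions. The
SP-RK-RGS method solves each linear system of the SP method by interlacing the
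randomized Kaczmarz (RK) method of \citet{SV09} with the randomized
Gauss--Seidel (RGS) method of \citet{LeL10}. The SP-SCD method uses sampling
coordinate descent (SCD) instead. Further splittings of \eqref{eq:normal} have
since been studied by \citet{MLX25} and \citet{LM26}.

\subsection{Motivation and contributions}\label{sec:motivation}

\citet{ZL22} prove that each of their three methods converges from every
starting point. Our main subject is the theorem on the SP-RK-RGS method, where
one random iteration drives another. Its proof follows the usual scheme for
interlaced iterations, which goes back to \citet{ZF13} and was used by
\citet{MNR15,MNR18}. The most economical versions that we know, written for
related methods, are those of \citet{Du19} and \citet{DS20}. The scheme has
five steps:
\begin{enumerate}
\item[(a)] split the error of the driven iteration into two orthogonal parts;
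\item[(b)] contract the first part, using the smallest singular value on a
subspace that contains the errors;
\item[(c)] bound the second part by the error of the driving iteration;
\item[(d)] prove or quote a geometric rate for the driving iteration;
\item[(e)] solve the resulting inhomogeneous recursion.
\end{enumerate}

We keep step (a), in the form used by \citet{Du19}, and replace steps
(b)--(e) by adding two equalities and summing. This is possible because both
halves of the RK-RGS update project along the columns of one matrix, drawn from
one distribution. The second part in (a) therefore has the same mean square as
the part of the RK error that is removed one step later, and it need not be
estimated at all. Summing the decrements of a nonnegative quantity is a
standard device \citep[see, e.g.,][]{RS71}. The cancellation that makes it
available here is, to our knowledge, new.

The proof yields almost sure as well as mean square convergence of the inner
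iteration. The explicit error bound found inside the proof of Zhang and Li
follows from the same equalities, and so does a bound that is better for
ill-conditioned matrices. We also prove the theorems on the SP and SP-SCD
methods, so that all three convergence theorems are covered. None of our proofs
relies on a result from the cited papers.

\subsection{Outline}

Section~\ref{sec:sp} treats the SP method. The main proof is in
Section~\ref{sec:rkrgs}, and the SP-SCD method follows in
Section~\ref{sec:scd}. Section~\ref{sec:finite} extends the results to inner
iterations of finite length, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

We write $\|y\|$ for the Euclidean norm of a vector, $y^{(j)}$ for its $j$th
entry, $e_j$ for the $j$th coordinate vector, and $[n]=\{1,\dots,n\}$. Let
$A_1$ consist of the first $p$ rows of $A$ and $A_2$ of the last $q$ rows. Then
$A^TJA=A_1^TA_1-A_2^TA_2$, so \eqref{eq:spd} says that
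\begin{equation}\label{eq:dom}
\|A_2x\|<\|A_1x\|\qquad\text{for all }x\ne0.
\end{equation}
In particular, $M=A_1^TA_1$ is invertible, $\|x\|_M=\|A_1x\|$ is a norm, and
the columns $a_1,\dots,a_n$ of $A_1$ are nonzero. The orthogonal projector onto
the line through $a_j$ is $P_j=a_ja_j^T/\|a_j\|^2$. Finally, $\|A_1\|_F$,
$\sigma_{\min}$ and $\sigma_{\max}$ are the Frobenius norm and the extreme
singular values of $A_1$.

\section{SP method for the ILS problem}\label{sec:sp}

Moving the term $A_2^TA_2x^\star$ in \eqref{eq:normal} to the right gives
$Mx^\star=A_2^TA_2x^\star+A^TJb$. The corresponding fixed point iteration is
Algorithm~\ref{alg:sp}.

\begin{algorithm}[ht]
\caption{SP method \citep{ZL22}.}\label{alg:sp}
\begin{algorithmic}[1]
\STATE Choose $x_0\in\R^n$.
\FOR{$k=0,1,2,\dots$}
\STATE Form $\hat b_k=A_2^TA_2x_k+A^TJb$.
\STATE Solve $Mx_{k+1}=\hat b_k$.
\ENDFOR
\end{algorithmic}
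\end{algorithm}

By \eqref{eq:dom}, the number
$\theta=\max_{\|x\|=1}\|A_2x\|^2/\|A_1x\|^2$ is less than $1$.

\begin{theorem}\label{thm:sp}
For every $x_0$, the iterates of Algorithm~\ref{alg:sp} satisfy
$\|x_{k+1}-x^\star\|_M\le\theta\|x_k-x^\star\|_M$. Hence $x_k\to x^\star$.
\end{theorem}

\begin{proof}
The errors $d_k=x_k-x^\star$ satisfy $Md_{k+1}=A_2^TA_2d_k$. Multiplying by
$d_{k+1}^T$ and using the Cauchy--Schwarz inequality, we get
\[
\|d_{k+1}\|_M^2=(A_2d_{k+1})^T(A_2d_k)\le\theta\,\|d_{k+1}\|_M\|d_k\|_M.
\qedhere
\]
\end{proof}

\begin{remark}
The number $\theta$ is the spectral radius of $M^{-1}A_2^TA_2$. The proof above
is the variational form of the argument of Zhang and Li, which is already
short. We include it to keep the paper self-contained.
\end{remark}

\section{SP-RK-RGS method for the ILS problem}\label{sec:rkrgs}

\subsection{RK-RGS update for the inner problem}

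Each step of the SP method solves a system $Mz=\hat b$. Fix $\hat b\in\R^n$ and
put
\[
z^\star=M^{-1}\hat b,\qquad w^\star=A_1z^\star,\qquad\text{so that}\quad
A_1^Tw^\star=\hat b,\quad \|w^\star\|=\|z^\star\|_M.
\]
Algorithm~\ref{alg:rkrgs} alternates an RK step for $A_1^Tw=\hat b$ with an RGS
step for $A_1z=w$.

\begin{algorithm}[ht]
\caption{RK-RGS iteration for $Mz=\hat b$ \citep{ZL22}.}\label{alg:rkrgs}
\begin{algorithmic}[1]
\STATE Start from $w_0=0\in\R^p$ and $z_0=0\in\R^n$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $i_t,j_t\in[n]$, independently of each other and of the past, from
the distribution $\pi_j=\|a_j\|^2/\|A_1\|_F^2$.
\STATE $w_{t+1}=w_t+\dfrac{\hat b^{(i_t)}-a_{i_t}^Tw_t}{\|a_{i_t}\|^2}\,a_{i_t}$.
\STATE $z_{t+1}=z_t+\dfrac{a_{j_t}^T(w_{t+1}-A_1z_t)}{\|a_{j_t}\|^2}\,e_{j_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The \emph{SP-RK-RGS method} is Algorithm~\ref{alg:sp} with each system solved
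by running Algorithm~\ref{alg:rkrgs} until convergence. As in the analysis of
Zhang and Li, this means that $x_{k+1}$ is the limit of the inner iterates for
$\hat b=\hat b_k$. Finite stopping rules are treated in
Section~\ref{sec:finite}.

\subsection{Convergence of the SP-RK-RGS method}

\begin{theorem}\label{thm:main}
For every $\hat b$, the iterates of Algorithm~\ref{alg:rkrgs} satisfy
\begin{equation}\label{eq:sum}
\E\sum_{t=0}^\infty\|Mz_t-\hat b\|^2\le2\,\|A_1\|_F^2\,\|z^\star\|_M^2 .
\end{equation}
Hence $z_t\to z^\star$ in mean square and almost surely, and for every $x_0$
the SP-RK-RGS method converges to $x^\star$ in both senses.
\end{theorem}

\begin{proof}
Let $u_t=w_t-w^\star$ and $v_t=A_1z_t-w^\star$. Since
$\hat b^{(i)}=a_i^Tw^\star$, the updates read
\[
u_{t+1}=(I-P_{i_t})u_t,\qquad v_{t+1}=(I-P_{j_t})v_t+P_{j_t}u_{t+1}.
\]
Put $g(y)=\sum_j\pi_j\|P_jy\|^2=\|A_1^Ty\|^2/\|A_1\|_F^2$. The index $i_t$ is
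independent of $u_t$, and $j_t$ is independent of $(v_t,u_{t+1})$, so the
Pythagorean theorem gives
\begin{align}
\E\|u_{t+1}\|^2&=\E\|u_t\|^2-\E g(u_t),\label{eq:u}\\
\E\|v_{t+1}\|^2&=\E\|v_t\|^2-\E g(v_t)+\E g(u_{t+1}).\label{eq:v}
\end{align}
Add \eqref{eq:u} at time $t+1$ to \eqref{eq:v}. The terms $\E g(u_{t+1})$
cancel, and $\Phi_t=\E\|v_t\|^2+\E\|u_{t+1}\|^2\ge0$ satisfies
\begin{equation}\label{eq:energy}
\Phi_{t+1}=\Phi_t-\E g(v_t).
\end{equation}
Therefore $\sum_t\E g(v_t)\le\Phi_0\le\|v_0\|^2+\|u_0\|^2=2\|w^\star\|^2$. This
is \eqref{eq:sum}, because $A_1^Tv_t=Mz_t-\hat b$.

The series in \eqref{eq:sum} has finite mean, so its terms tend to zero in mean
and almost surely. As $M$ is invertible, $z_t\to z^\star$ in mean square and
almost surely. By induction on $k$, the outer iterates are then almost surely
those of the SP method, and Theorem~\ref{thm:sp} applies.
\end{proof}

\subsection{Convergence rate of the RK-RGS update}

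Singular values are needed only if one wants a geometric rate. Put
\[
\mu=\frac{\sigma_{\min}^2}{\|A_1\|_F^2},\qquad
L=\frac{\sigma_{\max}^2}{\|A_1\|_F^2},\qquad \rho=1-\mu .
\]

\begin{theorem}\label{thm:rate}
For every $\hat b$ and every $t\ge0$,
\begin{equation}\label{eq:rate}
\E\|z_t-z^\star\|_M^2\le\min\{1+tL,\ 2+t\mu\}\,\rho^t\,\|z^\star\|_M^2 .
\end{equation}
\end{theorem}

\begin{proof}
The iterates are linear in $\hat b$, so we may assume $\|w^\star\|=1$. The
vectors $u_t$ and $v_t$ are combinations of columns of $A_1$, and every such
vector $y$ satisfies $\mu\|y\|^2\le g(y)\le L\|y\|^2$. Thus \eqref{eq:u} gives
$\E\|u_t\|^2\le\rho^t$, and then \eqref{eq:v} and \eqref{eq:energy} give
\[
\E\|v_{t+1}\|^2\le\rho\,\E\|v_t\|^2+L\rho^{t+1},\qquad
\Phi_{t+1}\le\rho\,\Phi_t+\mu\,\E\|u_{t+1}\|^2\le\rho\,\Phi_t+\mu\rho^{t+1}.
\]
By induction, $\E\|v_t\|^2\le(1+tL)\rho^t$ and
$\E\|v_t\|^2\le\Phi_t\le(2+t\mu)\rho^t$. Finally,
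$\|v_t\|=\|z_t-z^\star\|_M$.
\end{proof}

\begin{remark}
The bound with $1+tL$ is exactly that of Zhang and Li, and its derivation is
steps (b)--(e) of Section~\ref{sec:motivation}. The bound with $2+t\mu$ comes
from the cancellation in \eqref{eq:energy}. As $t\to\infty$, the ratio
$(1+tL)/(2+t\mu)$ tends to $\sigma_{\max}^2/\sigma_{\min}^2$.
\end{remark}

\begin{remark}
For any prescribed singular values, \eqref{eq:rate} is optimal within a factor
of two. Take $A_1$ with orthogonal columns whose lengths are these values, let
$a_1$ be a shortest column, and let $z^\star=e_1$. Then $u_t$ and $v_t$ stay on
the line through $a_1$, where $g(y)=\mu\|y\|^2$. So \eqref{eq:u} and
\eqref{eq:v} give $\E\|z_t-z^\star\|_M^2=(1+t\mu)\rho^t\|z^\star\|_M^2$.
\end{remark}

\section{SP-SCD method for the ILS problem}\label{sec:scd}

The \emph{SP-SCD method} uses Algorithm~\ref{alg:scd} in place of
Algorithm~\ref{alg:rkrgs}. Its sampling rule is modelled on those of
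\citet{DHN17} and \citet{HM21}. Zhang and Li analyse the weighted rule and use
the uniform rule in their experiments. We cover both.

\begin{algorithm}[ht]
\caption{SCD iteration for $M\beta=\hat b$ \citep{ZL22}.}\label{alg:scd}
\begin{algorithmic}[1]
\STATE Start from $\beta_0=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $r_t=\hat b-M\beta_t$. For nonempty $\tau\subseteq[n]$, let
$s(\tau)$ be the first index $s\in\tau$ that maximizes $|r_t^{(s)}|$.
\STATE Draw a size $\alpha_t\in[n]$ from any distribution.
\STATE Draw $\tau\subseteq[n]$ of size $\alpha_t$, either with probability
proportional to $\|a_{s(\tau)}\|^2$ (weighted rule) or uniformly (uniform
rule). Put $j_t=s(\tau)$.
\STATE $\beta_{t+1}=\beta_t+\dfrac{r_t^{(j_t)}}{\|a_{j_t}\|^2}\,e_{j_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scd}
Let $D=n\max_j\|a_j\|^2$. Under either rule, for every $\hat b$ and $t\ge0$,
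\begin{equation}\label{eq:scd}
\E\|\beta_t-z^\star\|_M^2\le
\Bigl(1-\frac{\sigma_{\min}^2}{D}\Bigr)^t\|z^\star\|_M^2 .
\end{equation}
Hence $\beta_t\to z^\star$ in mean square and almost surely, and for every
$x_0$ the SP-SCD method converges to $x^\star$ in both senses.
\end{theorem}

\begin{proof}
Let $v_t=A_1\beta_t-w^\star$. Then $r_t=-A_1^Tv_t$ and
$v_{t+1}=(I-P_{j_t})v_t$, so
\[
\|v_t\|^2-\|v_{t+1}\|^2=|r_t^{(j_t)}|^2/\|a_{j_t}\|^2 .
\]
Let $\Delta_t$ be the mean of this decrement given the past and $\alpha_t$, and
write $\operatorname{avg}$ for the average over all subsets $\tau$ of size
$\alpha_t$. Under the weighted and the uniform rule, respectively,
\[
\Delta_t=\frac{\operatorname{avg}|r_t^{(s(\tau))}|^2}
{\operatorname{avg}\|a_{s(\tau)}\|^2}
\qquad\text{and}\qquad
\Delta_t=\operatorname{avg}\frac{|r_t^{(s(\tau))}|^2}{\|a_{s(\tau)}\|^2}.
\]
A maximum over $\tau$ is at least the mean over $\tau$, and all indices lie in
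equally many subsets. Hence
$\operatorname{avg}|r_t^{(s(\tau))}|^2\ge\|r_t\|^2/n$, and in both cases
\[
\Delta_t\ge\|r_t\|^2/D\ge\sigma_{\min}^2\|v_t\|^2/D .
\]
Taking expectations and iterating proves \eqref{eq:scd}. Its right-hand side is
summable in $t$, so the remaining claims follow as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
For $r_t\ne0$, the adaptive one-step factor of Zhang and Li equals
$1-\sigma_{\min}^2\Delta_t/\|r_t\|^2$ in our notation. It too follows from the
proof, since the conditional mean of $\|v_{t+1}\|^2$ is $\|v_t\|^2-\Delta_t$
and $\sigma_{\min}^2\|v_t\|^2\le\|r_t\|^2$. This factor is random. The
inequality $\Delta_t\ge\|r_t\|^2/D$ bounds it by a constant less than $1$,
which can be taken out of the expectation.
\end{remark}

\section{Inner iterations of finite length}\label{sec:finite}

The theorems of Zhang and Li are now proved. In a computation, however, each
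inner iteration must stop. A perturbation argument of the kind familiar from
two-stage methods \citep[see, e.g.,][]{Nic73} covers this case.

\begin{theorem}\label{thm:finite}
In the SP-RK-RGS or the SP-SCD method, let $x_{k+1}$ be either
\begin{enumerate}
\item[(i)] the inner iterate after $T_k$ steps, for a given sequence
$T_k\to\infty$; or
\item[(ii)] the first inner iterate $z$ with
$\|Mz-\hat b_k\|\le\varepsilon_k\|\hat b_k\|$, for a given positive sequence
$\varepsilon_k\to0$.
\end{enumerate}
Then $\E\|x_k-x^\star\|_M^2\to0$ for every $x_0$.
\end{theorem}

\begin{proof}
Let $y_k=M^{-1}\hat b_k$ be the exact SP step from $x_k$, and use the norm
$N(X)=(\E\|X\|_M^2)^{1/2}$ on random vectors. There are numbers $\eta_k\to0$
such that
\[
N(x_{k+1}-y_k)\le\eta_kN(y_k).
\]
In case (i), this follows from \eqref{eq:rate} or \eqref{eq:scd} by
conditioning on $x_k$. In case (ii), the inner iteration stops at once if
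$\hat b_k=0$, and otherwise it stops almost surely by Theorem~\ref{thm:main} or
\ref{thm:scd}. Then
\[
\sigma_{\min}\|x_{k+1}-y_k\|_M\le\|Mx_{k+1}-\hat b_k\|
\le\varepsilon_k\|\hat b_k\|\le\varepsilon_k\sigma_{\max}\|y_k\|_M,
\]
so we can take $\eta_k=\varepsilon_k\sigma_{\max}/\sigma_{\min}$.

Put $\delta_k=N(x_k-x^\star)$. Theorem~\ref{thm:sp} gives
$N(y_k-x^\star)\le\theta\delta_k$, so by the triangle inequality
\[
\delta_{k+1}\le(1+\eta_k)\,\theta\,\delta_k+\eta_k\|x^\star\|_M .
\]
Since $(1+\eta_k)\theta\to\theta<1$, the sequence $\delta_k$ is bounded and
$\limsup\delta_k\le\theta\limsup\delta_k$. Hence $\delta_k\to0$.
\end{proof}

\begin{remark}
A fixed number $T$ of RK-RGS steps does not suffice, because each inner
iteration restarts from zero. With probability $\pi_1^T$, independently of the
past, all its indices $j_t$ equal $1$, and then $x_{k+1}$ is a multiple of
$e_1$. If $x^\star$ is not such a multiple, $x_k$ does not converge to
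$x^\star$ even in probability.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The convergence of the SP-RK-RGS method rests on two facts: the SP step is a
contraction, and the two inner errors, taken one step apart, satisfy the exact
balance \eqref{eq:energy}. The balance uses only that the RK and RGS steps draw
their orthogonal projectors independently from the same distribution. It does
not apply as it stands to the extended Kaczmarz and Gauss--Seidel methods, in
which one step samples rows and the other samples columns.

\end{document}
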